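\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools, amsfonts, amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cp}{\underline{C}}
\newcommand{\Co}{\overline{C}}
\newcommand{\lx}{\underline{x}}
\newcommand{\ux}{\overline{x}}
\newcommand{\bA}{\mathsf{A}}
\newcommand{\bB}{\mathsf{B}}
\newcommand{\bG}{\mathsf{G}}
\newcommand{\bL}{\mathsf{L}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Gc}{\Gamma_{\mathrm{cone}}}
\newcommand{\Gt}{\Gamma_{\mathrm{toll}}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
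\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{On the \(\eps\)-Capacities of Memoryless Relay Networks and the Second Level of the Arithmetical Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the \(\eps\)-Capacities of Memoryless Relay Networks}
\institute{}
\maketitle
\sloppy

\begin{abstract}
By Fekete's lemma, the capacity of a finite memoryless relay network with rational transition probabilities lies on the first level of the arithmetical hierarchy of real numbers. In this paper, we show that fixing the error probability \(\eps\), instead of letting it vanish, leads exactly to the second level. For every rational \(\eps_0\in(0,1/2)\), there is an integer \(L\) with the following property. Given \(0\le\lx\le\ux\le1\), some network of this kind has pessimistic \(\eps\)-capacity \(L+\lx\) and optimistic \(\eps\)-capacity \(L+\ux\) for all \(\eps\in[\eps_0,1-\eps_0]\) if and only if \(\lx\in\Sigma_2\) and \(\ux\in\Pi_2\). The networks have one source, one destination and a finite number of strictly causal relays, which depends on \(\eps_0\), \(\lx\) and \(\ux\). Thus, the optimal rate of a stationary memoryless network can fail to converge on a whole interval of error probabilities, and its \(\eps\)-capacities need not have any multi-letter formula, effectively convergent or not. We also prove that deciding the equality of the two \(\eps\)-capacities is \(\Pi^0_3\)-complete for every fixed rational \(\eps\in(0,1)\).
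\end{abstract}

\section{Introduction}\label{sec:intro}

Denote by \(M_n(\eps)\) the largest number of messages that can be sent through \(n\) uses of a communication system with error probability at most \(\eps\). The numbers
\begin{align}\label{eq:caps}
  \Cp_\eps:=\liminf_{n\to\infty}\frac1n\log_2M_n(\eps),\qquad
  \Co_\eps:=\limsup_{n\to\infty}\frac1n\log_2M_n(\eps)
\end{align}
are called the \emph{pessimistic} and the \emph{optimistic \(\eps\)-capacity}. For memoryless systems, one expects them to coincide, because a good short code can be repeated. In the limit \(\eps\to0\), this reasoning is made precise by Fekete's lemma \cite{F23}, according to which \(\lim_n a_n/n=\sup_n a_n/n\) for every superadditive sequence \((a_n)_{n\in\NN}\). For fixed \(\eps\), repetition accumulates errors, and the lemma does not apply.

\emph{Boche, B\"ock and Deppe} \cite{BBD} studied Fekete's lemma within the \emph{arithmetical hierarchy of real numbers} of \emph{Zheng and Weihrauch} \cite{ZW01}. They proved that the finite limits it produces from computable superadditive sequences form exactly the class \(\Sigma_1\). Their work points to three questions about actual channels. First, which levels of the hierarchy do capacities occupy? Second, when do the pessimistic and the optimistic capacity of a memoryless system agree? They attribute this problem to Ning Cai. Third, following Ahlswede, can a capacity without a single-letter formula at least be obtained from an effectively convergent multi-letter formula?

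Different pessimistic and optimistic capacities are known for non-stationary channels \cite{Ah06,CA99} and for deterministic identification over memoryless channels with infinite input alphabets \cite{CDBW}. In these examples, the channel has an infinite description into which an oscillation can be written. For finitely described systems, there are several uncomputability results. \emph{Elkouss and P\'erez-Garc\'ia} \cite{EP18} treated channels with memory, and \emph{Xiao} \cite{Xi26} treated the quantum capacity. Closest to our work, \emph{Wydaeghe} \cite{Wy27} proved that the capacities of Gaussian relay networks with rational gains are exactly the non-negative numbers in \(\Sigma_1\). That paper also surveys related results for discrete networks. The memoryless capacities in \cite{Wy27,Xi26} are defined with vanishing error. They are Fekete limits, so they have multi-letter formulas and cannot leave the first level. The same is true of the \(\eps\)-capacities of a rational network that obeys a \emph{strong converse}, such as a network with a tight cut-set bound \cite{FT19,KK19}.

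In the present paper, we answer the first and third questions for the \(\eps\)-capacities of discrete memoryless relay networks, and we determine the exact degree of unsolvability of the second. The model is the standard one. There is one source, one destination, finitely many strictly causal relays, and a single known stochastic matrix with rational entries. For rational \(\eps\), the form of \eqref{eq:caps} implies \(\Cp_\eps\in\Sigma_2\) and \(\Co_\eps\in\Pi_2\). We prove that nothing more can be said about the arithmetical nature of these numbers. For every rational \(\eps_0\in(0,1/2)\), there is an integer \(L\) such that every pair \(0\le\lx\le\ux\le1\) with \(\lx\in\Sigma_2\) and \(\ux\in\Pi_2\) is realized by some network in the form
\begin{align}
  \Cp_\eps=L+\lx,\qquad \Co_\eps=L+\ux\qquad\text{for all }\eps\in[\eps_0,1-\eps_0].
\end{align}
An offset \(L\) is unavoidable (\emph{Remark \ref{rem:offset}}). The number of relays and the alphabets depend on \(\eps_0\) and on the pair.

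Unless \(\ux=0\), such a network violates the strong converse. That alone would not produce an oscillation. We need a network in which long codes cannot imitate good short codes. Our network offers additional rate if the relays lay out part of a Turing machine computation along the time axis. Each such part contains one channel use at which the noise can destroy it. A code with fixed error probability can therefore afford only boundedly many parts. To gain rate, it needs a part of size proportional to \(n\), and the gain depends on what the machine does at that scale.

Several ingredients are borrowed. Testing a polynomial and evaluating it at masked arguments goes back to program checking and probabilistically checkable proofs \cite{BLR93,ALMSS98,AKKLR05}. The encoding of computations by tiles is classical \cite{Ro71}, and tilings were used in \cite{HM10,Me11} to realize arithmetical classes of real numbers in symbolic dynamics. Channel uses also serve as the points of a hidden combinatorial structure in \cite{Xi26}. Our converse conditions on correct decoding as in \cite{GE09,TW20}, and it selects one of many independent tests as in \cite{Ra98}. Unlike \cite{Wy27,Xi26}, we do not use the undecidability of nonlocal games.

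We fix definitions and collect the cited results in \emph{Section \ref{sec:prelim}}. \emph{Section \ref{sec:tilings}} represents numbers of the second level by tilings. \emph{Section \ref{sec:network}} describes the network, and \emph{Section \ref{sec:rigid}} shows that relays which pass its tests must contain exact pieces of the tiling. In \emph{Section \ref{sec:rate}}, we determine the optimal rate at every blocklength up to a vanishing term (\emph{Theorem \ref{thm:rate}}). The characterization (\emph{Theorem \ref{thm:main}}) and its consequences follow in \emph{Section \ref{sec:main}}, and \emph{Section \ref{sec:disc}} discusses what remains open.

\section{Preliminaries from Computability and Information Theory}\label{sec:prelim}

A sequence of rational numbers is \emph{computable} if a Turing machine produces its \(n\)th term from \(n\). A sequence of real numbers is computable if a Turing machine produces, from \(n\) and \(k\), a rational number within \(2^{-k}\) of its \(n\)th term. The classes \(\Sigma_1\) and \(\Pi_1\) consist of the real numbers of the form \(\sup_n r_n\) and \(\inf_n r_n\). The classes \(\Sigma_2\) and \(\Pi_2\) consist of those of the form \(\sup_n\inf_m r_{n,m}\) and \(\inf_n\sup_m r_{n,m}\). Here, \(r\) is a computable (double) sequence of rational numbers. We write \(\Delta_2:=\Sigma_2\cap\Pi_2\).

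\begin{Lemma}[Zheng and Weihrauch \cite{ZW01}]\label{lem:ZW}
A real number belongs to \(\Sigma_2\), \(\Pi_2\) or \(\Delta_2\) if and only if it is, respectively, the limit inferior, the limit superior or the limit of a computable sequence of rational numbers. We have \(\Sigma_1\cup\Pi_1\subseteq\Delta_2\), and the sets \(\Pi_1\setminus\Sigma_1\) and \(\Sigma_2\setminus\Pi_2\) are non-empty.
\end{Lemma}

By a \emph{multi-letter formula} for a number, we mean a computable sequence of real numbers that converges to it, at whatever speed. This covers the usual regularized maxima of entropic expressions with computably bounded auxiliary alphabets. By \emph{Lemma \ref{lem:ZW}}, a number has a multi-letter formula if and only if it lies in \(\Delta_2\).

\begin{Definition}[cf.\ \cite{EK11}]\label{def:net}
A \emph{network} \(\Net\) with \(k\) relays is a stochastic matrix \(W(y_1,\dots,y_k,y\,|\,x,x_1,\dots,x_k)\) over finite alphabets, used memorylessly. The source transmits \(x\), relay \(l\) transmits \(x_l\) and receives \(y_l\), and the destination receives \(y\). The network is \emph{rational} if all entries of \(W\) are rational.

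A \emph{code} of length \(n\) assigns a source word to each of \(M\) equiprobable messages. It specifies the symbol of each relay at time \(j\) as a function of what that relay has received before time \(j\), and it maps the word received by the destination to a message. For \(\eps\in(0,1)\), we denote by \(M_n(\Net,\eps)\) the largest \(M\) attainable with average error probability at most \(\eps\), and define \(\Cp_\eps(\Net)\) and \(\Co_\eps(\Net)\) by \eqref{eq:caps}.
\end{Definition}

Randomized codes do not increase \(M_n(\Net,\eps)\), since their randomness can be fixed. Each choice of relay functions turns \(n\) uses of the network into one discrete channel. Let \(C_n\) be the largest capacity among these finitely many channels. Restarting the relays shows that \((C_n)_{n\in\NN}\) is superadditive. The Fekete limit \(C(\Net):=\lim_n C_n/n\) is the \emph{capacity} of \(\Net\). It lies in \(\Sigma_1\) if \(\Net\) is rational.

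\begin{Lemma}\label{lem:basic}
Every network satisfies
\begin{align}\label{eq:basic}
  C(\Net)\le\Cp_\eps(\Net)\le\Co_\eps(\Net)\le\frac{C(\Net)}{1-\eps}.
\end{align}
If \(\Net\) and \(\eps\) are rational, then \(\Cp_\eps(\Net)\in\Sigma_2\) and \(\Co_\eps(\Net)\in\Pi_2\).
\end{Lemma}\begin{proof}
If the relays restart every \(n\) steps, Shannon's theorem yields every rate below \(C_n/n\) with vanishing error at all large lengths. This proves the first inequality. The last one follows from Fano's inequality in the form \((1-\eps)\log_2M_n(\Net,\eps)\le C_n+1\).

If \(\mathcal Y\) is the alphabet of the destination, then \((1-\eps)M_n(\Net,\eps)\le|\mathcal Y|^n\). In the rational case, \(M_n(\Net,\eps)\) is therefore found by comparing finitely many rational error probabilities with \(\eps\). Approximate \(n^{-1}\log_2M_n(\Net,\eps)\) within \(1/n\) and apply \emph{Lemma \ref{lem:ZW}}.
\qed\end{proof}

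Finally, we need the low-degree test over the binary field \(\FF\). For \(f:\FF^n\to\FF\) and \(a\in\FF^n\), write \(\partial_af(x):=f(x+a)+f(x)\).

\begin{Lemma}[\cite{BLR93,AKKLR05,BKSSZ10}]\label{lem:LDT}
For every \(\eta>0\), there exists \(\delta>0\) such that the following holds for all \(n\in\NN\), \(\kappa\in\{0,1,2\}\) and \(f:\FF^n\to\FF\). If \(\partial_{a_0}\cdots\partial_{a_\kappa}f(x)=0\) with probability at least \(1-\delta\) for independent uniform \(x,a_0,\dots,a_\kappa\), then \(f\) agrees with a polynomial of degree at most \(\kappa\) on a fraction at least \(1-\eta\) of \(\FF^n\).
\end{Lemma}

We also use the elementary fact that a non-zero polynomial function of degree at most two on \(\FF^n\) equals one on at least a quarter of all points.

\section{Representing Numbers of the Second Level by Tilings}\label{sec:tilings}

In this section, we first encode a computable sequence in the frequency of ones in a binary sequence. We then encode the binary sequence in a finite set of local rules.

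\begin{Definition}\label{def:adm}
For a binary sequence \(b=(b_l)_{l\in\NN_0}\), set \(\beta_\nu:=\nu^{-1}\sum_{l<\nu}b_l\). We call \(b\) \emph{admissible} if it satisfies the following:
\begin{enumerate}
\item There is a deterministic, non-halting Turing machine with several one-sided, initially blank tapes such that \(b_l\) is a fixed function of its state and its scanned symbols after \(l\) steps.
\item We have \(\max_{m\le2\nu}\big|\sum_{l<m}b_l-m\beta_\nu\big|=o(\nu)\) as \(\nu\to\infty\).
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{lem:seq}
From a program for a sequence \((a_k)_{k\in\NN}\) of rational numbers in \([0,1]\), one can compute a machine for an admissible sequence with \(\liminf_\nu\beta_\nu=\liminf_ka_k\) and \(\limsup_\nu\beta_\nu=\limsup_ka_k\).
\end{Lemma}\begin{proof}
After inserting \(k\) equally spaced values between \(a_k\) and \(a_{k+1}\) and renumbering, we may assume \(a_{k+1}-a_k\to0\). After rounding, we may also assume that \(ka_k\) is an integer. Neither step changes the two limits. Let \(w_k\) be the word of \(ka_k\) ones followed by \(k-ka_k\) zeros.

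The machine works in epochs \(0,1,2,\dots\) of durations \(n_0,n_1,n_2,\dots\). It emits zeros in epoch \(0\). In epoch \(k\ge1\), one head sweeps back and forth over \(w_k\), resting for one step at either end, and the scanned symbol is emitted. The output of this epoch has period \(2k\), with mean \(a_k\) over a period. On its other tapes, the machine uses epoch \(k\) to prepare \(w_{k+1}\), to record \(n_k\) in unary, and, if \(k\ge1\), to traverse the record of \(n_{k-1}\) a total of \(k\) times. The epoch ends when the preparation and the traversals are complete. Two tapes for the words and two for the records exchange their roles from one epoch to the next.

We obtain \(n_k\ge kn_{k-1}\). Hence, \(N_k:=n_0+\dots+n_k\) satisfies \(N_k\ge k!\) and \(N_{k-1}/N_k\to0\). Let \(N_{k-1}\le\nu<N_k\) with \(k\) large. All but \(N_{k-2}=o(\nu)\) of the first \(2\nu\) bits belong to the epochs \(k-1\), \(k\) and \(k+1\), whose periods are \(o(\nu)\) and whose means are \(a_k+o(1)\). Thus, \(\sum_{l<m}b_l=ma_k+o(\nu)\) uniformly in \(m\le2\nu\). In particular, \(\beta_\nu=a_k+o(1)\), and all assertions follow.
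\qed\end{proof}

We order \(\NN_0^2\) componentwise and write \(\ee_1:=(1,0)\) and \(\ee_2:=(0,1)\). A set \(D\subseteq\NN_0^2\) is a \emph{down-set} if \(p'\le p\in D\) implies \(p'\in D\). Define
\begin{gather}
  \K:=\{p\in\NN_0^2: p_2<p_1\le2p_2\},\\
  c(D):=|D\cap\K|,\qquad b(D):=\sum_{p\in D\cap\K}b_{p_2}.
\end{gather}
The restriction to the cone \(\K\) makes the shape of a down-set irrelevant, in the following sense.

\begin{Lemma}\label{lem:down}
If \(b\) is admissible, there exist numbers \(\theta_n=o(n)\) such that every down-set \(D\) with \(|D|\le n\) satisfies
\(\big|b(D)-\beta_{\lceil\sqrt n\rceil}\,c(D)\big|\le\theta_n\).
\end{Lemma}\begin{proof}
Set \(\nu:=\lceil\sqrt n\rceil\). For \(p\in D\cap\K\), we have \(p_1^2\le2p_1p_2\le2n\), and therefore \(p_2<p_1\le2\nu\). The set \(D\cap\K\) thus consists of at most \(2\nu\) columns, each of which is an interval in \([0,2\nu)\). By \emph{Definition \ref{def:adm}}, the sum of \(b\) over such an interval differs from \(\beta_\nu\) times its length by \(o(\nu)\), uniformly.
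\qed\end{proof}

A \emph{tile system} consists of a finite set \(\Gamma\), subsets \(\Gamma_1,\Gamma_2,\Gc,\Gt\subseteq\Gamma\) and relations \(\Rel_1,\Rel_2\subseteq\Gamma\times\Gamma\). A map \(\lambda:D\to\Gamma\) on a down-set is a \emph{tiling} if, for all \(p\in D\) and \(\xi\in\{1,2\}\),
\begin{align}
  \lambda(p)\in\Gamma_\xi\iff p_\xi=0,\qquad
  \big(\lambda(p),\lambda(p-\ee_\xi)\big)\in\Rel_\xi\ \text{ if }p_\xi>0.
\end{align}

\begin{Lemma}\label{lem:tiles}
From a machine for an admissible sequence \(b\), one can compute a tile system that satisfies the following:
\begin{enumerate}
\item There exists a tiling of \(\NN_0^2\).
\item If \((a,a')\in\Rel_\xi\), then \(a\in\Gamma_{3-\xi}\) if and only if \(a'\in\Gamma_{3-\xi}\).
\item In every tiling \(\lambda\) of a down-set, \(\lambda(p)\in\Gc\) holds if and only if \(p\in\K\), and \(\lambda(p)\in\Gt\) holds if and only if \(p\in\K\) and \(b_{p_2}=0\).
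\end{enumerate}
\end{Lemma}\begin{proof}
Consider the space-time diagram of the machine, with all heads starting at position zero. The cell \((k,l)\in\NN_0^2\) records the tape symbols and the heads at position \(k\) after \(l\) steps. It also records the \emph{control word}, which consists of the state and all scanned symbols after \(l\) steps, and two bits that indicate \(k>l\) and \(k\le2l\). Cells outside \(\NN_0^2\) carry the symbol \(\#\). The \emph{window} at \((k,l)\) is the content of \(\{k-2,k-1,k\}\times\{l-1,l\}\). Its pattern of symbols \(\#\) reveals \(\min\{k,2\}\) and \(\min\{l,1\}\). The diagram obeys the following rules, each of which can be checked within windows.
\begin{itemize}
\item[(a)] The first bit at \((k,l)\) equals that at \((k-1,l-1)\), and the second equals that at \((k-2,l-1)\). If the cell referred to carries \(\#\), the bit takes its correct value, which the pattern of symbols \(\#\) then determines.
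\item[(b)] A cell whose first bit is set is blank and carries no head. The cell \((0,0)\) is blank and carries all heads and the initial state.
\item[(c)] Horizontal neighbors have the same control word. A cell that carries a head shows the symbol that the control word lists for this head.
\item[(d)] For \(l\ge1\), the state in row \(l\) results from the control word of row \(l-1\) by one step of the machine. For \(k,l\ge1\), the symbols and heads at \((k-1,l)\) result in the same way from the lower row of the window at \((k,l)\).
\end{itemize}
Let \(\Gamma\) be the set of all windows that have one of the possible patterns of symbols \(\#\) and obey these rules. Let \(\Gamma_1\) and \(\Gamma_2\) consist of those whose pattern indicates \(k=0\) and \(l=0\), respectively. Let \((a,a')\in\Rel_\xi\) if \(a\) and \(a'\), placed at \(p\) and \(p-\ee_\xi\), agree on their overlap. Let \(\Gc\) consist of the windows whose upper right cell has both bits set, and let \(\Gt\subseteq\Gc\) consist of those in which the control word of this cell emits zero.

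The true diagram proves Statement 1. Statement 2 holds because the overlap contains the cell \(p-\ee_1-\ee_2\), and each of the two memberships is equivalent to this cell carrying \(\#\).

For Statement 3, observe that the windows of a tiling glue to a diagram that obeys (a)--(d). By (a), both bits are correct everywhere, which settles the claim on \(\Gc\). For \(p\in\K\), consider the rectangle below \(p\). As \(p_1>p_2\), rule (b) forces the symbols and heads in its last column and in its lowest row. By induction on the row, (d) forces the state and the remaining symbols and heads. All heads lie inside the rectangle, so (c) forces the control word. Hence, the control word at \(p\) is the true one.
\qed\end{proof}

\section{A Memoryless Network That Tests Its Relays}\label{sec:network}

Fix a rational \(\eps_0\in(0,1/2)\), an admissible sequence \(b\) and the tile system of \emph{Lemma \ref{lem:tiles}}. We define a rational network \(\Net_b\). It involves two integers \(L\ge65\) and \(R\), which will be chosen in \emph{Section \ref{sec:rate}} as functions of \(\eps_0\) alone.

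We describe \(n\) uses at once. A \emph{signal} is a random vector in \(\FF^n\) whose \(j\)th component is a fixed function of the symbols transmitted at time \(j\) and of random bits that the channel draws at time \(j\). Sums and products of signals are taken componentwise. A \emph{fresh} signal consists of fair bits that the channel draws independently of all its other bits. A description in these terms defines a stochastic matrix that does not depend on \(n\). Each relay receives only what is explicitly assigned to it.

\subsubsection*{Source, helper and planner.}
At time \(j\), the source transmits a word \(X_j\in\FF^L\), bits \(d^1_j,\dots,d^{33}_j\), and one further bit. This last bit is passed without noise to a relay called the \emph{helper}, which transmits words in \(\FF^{32}\).

A relay called the \emph{planner} receives nothing, so its transmissions are fixed by the code. At time \(j\), it transmits a triple \((\tau_j,\tau^1_j,\tau^2_j)\in\Gamma^3\) and two flags. Its alphabet is restricted to triples with
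\begin{align}\label{eq:planner}
  (\tau_j,\tau^\xi_j)\in\Rel_\xi\quad\text{whenever }\tau_j\notin\Gamma_\xi,\qquad\xi\in\{1,2\}.
\end{align}
The flags determine a set \(T\) of \emph{toll times} and a set \(I\) of \emph{claim times}. We write \(\ind{T}\), \(\ind{\tau=a}\) and so on for the corresponding indicator signals. The channel also draws a signal \(z\) of independent bits with \(\Pr[z_j=1]=2\eps_0\).

\subsubsection*{Banks.}
A \emph{bank} of degree \(\kappa\in\{1,2\}\) is a group of relays that are meant to evaluate a common polynomial of degree \(\kappa\) at each time. Each of them receives one signal and transmits one signal.
\begin{itemize}
\item A \emph{query} to a bank \(\bG\) of degree one is a signal \(y\). The bank contains two \emph{query relays} for it, which receive \(u\) and \(u+y\), where \(u\) is a fresh \emph{mask}. The sum of their transmissions is denoted by \(\bG[y]\).
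\item A query to a bank \(\bA\) of degree two is a pair \((y,\tilde y)\) of signals. Four query relays receive \(u\), \(u+y\), \(u+\tilde y\) and \(u+y+\tilde y\), where \(u\) is a fresh mask. The sum of their transmissions is denoted by \(\bA[y,\tilde y]\).
\end{itemize}
Each bank has one \emph{reference relay}, which receives a fresh signal \(u_0\). For each query relay, with received signal \(v\), take fresh signals \(h_1,\dots,h_\kappa\), set \(h_0:=u_0+v\), and consider the cube
\begin{align}\label{eq:cube}
  u_0+\omega_0h_0+\dots+\omega_\kappa h_\kappa,\qquad\omega\in\{0,1\}^{\kappa+1}.
\end{align}
Two of its vertices are received by the reference relay and the query relay. Each other vertex is given to a new relay. The sum of the transmissions of these \(2^{\kappa+1}\) relays is called a \emph{defect} of the bank.

\subsubsection*{Modules.}
A \emph{module} uses fresh signals \(t\), \(s\) and \(r\). One relay receives \((t,s)\) and transmits seven signals \(t^1,t^2,t^{12},s^1,s^2,\hat t^1,\hat t^2\). Another relay receives \(r\) and transmits two signals \(r^1,r^2\). All superscripts are indices. A bank \(\bG\) of degree one has the queries \(t,\hat t^1,\hat t^2,d^1,\dots,d^{33}\). For \(\xi\in\{1,2\}\), we call the following pairs of signals the \emph{\(\xi\)-pairs}:
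\begin{itemize}
\item[(P1)] \((t,t^\xi)\), \((s,s^\xi)\) and \((ts,\,t^\xi s^\xi)\);
\item[(P2)] \((t^{3-\xi},\,t^{12})\);
\item[(P3)] \((\ind{\tau=a}\,t,\ \ind{\tau^\xi=a}\,t^\xi)\) for every \(a\in\Gamma\);
\item[(P4)] \((\bG[\hat t^\xi],\ \ind{\tau\notin\Gamma_\xi}\,\bG[t])\);
\item[(P5)] \((0,y')\) for every defect \(y'\) of \(\bG\);
\item[(P6)] \(\big(0,\ \ind{\tau\in\Gt}(1+\ind{T})\,\bG[t]\big)\);
\item[(P7)] \((0,\ \ind{\tau\in\Gamma_1\cap\Gamma_2}\,zs)\).
\end{itemize}
In the intended strategy, certain times represent grid points, and the second member of a \(\xi\)-pair is the first member shifted in direction \(\ee_\xi\).

The module also contains a bank \(\bL\) of degree one and a bank \(\bA\) of degree two. Their queries are those needed for the expressions below. Set
\begin{align}
  \bB[y,\tilde y]:=\bA[y,\tilde y]+\bL[y]\,\bL[\tilde y].
\end{align}
The module \emph{accepts at time \(i\)} if the following tests are passed:
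\begin{itemize}
\item[(T1)] all defects of \(\bL\) and \(\bA\) vanish at time \(i\);
\item[(T2)] \(\bL[ts]_i=\bL[t]_i\,\bL[s]_i\);
\item[(T3)] \(\bB[y',r]_i=\bB[y,r^\xi]_i\) for \(\xi\in\{1,2\}\) and every \(\xi\)-pair \((y,y')\).
\end{itemize}
Its \emph{outputs} are the signals
\begin{align}\label{eq:out}
  O^k:=\bL\big[\ind{\tau\in\Gc}\,\bG[d^k]\big],\qquad1\le k\le33.
\end{align}
Observe that no query to a bank depends on the fresh signals of that bank, and that no \(\xi\)-pair depends on \(r\).

\subsubsection*{Destination.}
The network contains \(R\) modules, with disjoint sets of relays and independent fresh signals. They share the planner and the signals \(z,d^1,\dots,d^{33}\). A claim time \(i\) is \emph{approved} if all modules accept at time \(i\) and all have the same \(33\) output bits at time \(i\).

The destination receives \((Y_i,Y'_i)\in\FF^L\times\FF^{32}\). Here, \(Y'_i\) is the word of the helper if \(i\in I\), and zero otherwise. The word \(Y_i\) is obtained from \(X_i\) as follows:
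\begin{itemize}
\item if \(i\in T\), the first \(32\) bits are set to zero;
\item if \(i\in I\) is approved, the last \(33\) bits are replaced by \(O^1_i,\dots,O^{33}_i\);
\item if \(i\in I\) is not approved, all bits are set to zero.
\end{itemize}
Thus, a toll costs \(32\) bits. A claim gains up to \(32\) bits, but it pays off only if the modules deliver new information in place of the \(33\) bits that they overwrite.

\section{Rigidity of Accepted Relay Strategies}\label{sec:rigid}

Throughout this section, we fix \(n\), arbitrary relay functions and one module. We allow
\begin{align}
  \Theta:=(z,d^1,\dots,d^{33})
\end{align}
to have an \emph{arbitrary} distribution, provided that it is independent of the fresh signals of the module. Given \(\delta>0\), we call a time \(i\) \emph{sound} if the module accepts at time \(i\) with probability at least \(1-2\delta\).

An event is \emph{likely} if it has probability at least \(1-\eta\). Here, \(\eta=\eta(\delta)\) tends to zero with \(\delta\) and depends on nothing else. In particular, it does not depend on \(n\), \(\Gamma\), the relay functions or the distribution of \(\Theta\). For random bits \(U\) and \(V\), we write \(U\simeq V\) if \(U+V\) is likely to equal some fixed constant. Each such statement below is derived from the tests by an absolutely bounded number of applications of the union bound, Markov's inequality and \emph{Lemma \ref{lem:LDT}}. We may therefore enlarge \(\eta\) from one step to the next and use a single function in the end. All inductions of unbounded length will involve exact identities only. We assume \(\delta\) to be so small that the final value of \(\eta\) is below \(1/100\).

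Write \(\pr_j\) for the \(j\)th coordinate functional on \(\FF^n\). A non-zero linear functional of \(t\) is a fair bit. Hence, linear functionals \(\varphi\) and \(\varphi'\) satisfy
\begin{align}\label{eq:unique}
  \varphi(t)\simeq\varphi'(t)\quad\Longrightarrow\quad\varphi=\varphi'.
\end{align}

\begin{Lemma}\label{lem:bank}
Consider a bank and a time \(j\) such that every defect \(y'\) of the bank satisfies \(y'_j\simeq0\).
\begin{enumerate}
\item For a bank \(\bG\) of degree one, there exists a linear functional \(\gamma\) such that \(\bG[y]_j\simeq\gamma(y)\) holds for every query \(y\).
\item For a bank \(\bA\) of degree two, there exists a bilinear form \(A\) with \(A(x,x)=0\) for all \(x\in\FF^n\) such that every query \((y,\tilde y)\) with mask \(u\) satisfies
\begin{align}
  \bA[y,\tilde y]_j\simeq A(y,\tilde y)+\varphi(y)+\psi(\tilde y)+\chi(u).
\end{align}
The linear functionals \(\varphi,\psi,\chi\) may depend on the query.
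\end{enumerate}
\end{Lemma}\begin{proof}
Fix a query relay. Let \(f_\omega:\FF^n\to\FF\) be the function by which the relay at the vertex \(\omega\) of \eqref{eq:cube} obtains its bit at time \(j\). Write \(f_0\) and \(f\) for the functions of the reference relay and the query relay. Owing to the mask, \((x,h_0,\dots,h_\kappa)\) with \(x:=u_0\) is uniformly distributed. By assumption,
\begin{align}\label{eq:defect}
  \sum_\omega f_\omega(x+\omega_0h_0+\dots+\omega_\kappa h_\kappa)
\end{align}
is likely to equal a constant.

Let \(a_0,\dots,a_\kappa\) be independent and uniform. The substitution \((x,h_k)\mapsto(x+a_k,h_k+a_k)\) preserves the uniform distribution. It moves the vertices with \(\omega_k=0\) by \(a_k\) and fixes the others. Sum \eqref{eq:defect} over all combinations of these substitutions for \(0\le k\le\kappa\). The constant and all vertices \(\omega\ne0\) cancel, so \(\partial_{a_0}\cdots\partial_{a_\kappa}f_0(x)=0\) is likely. By \emph{Lemma \ref{lem:LDT}}, \(f_0(x)=q(x)\) is likely for a polynomial \(q\) of degree at most \(\kappa\). As the reference relay is shared, we can choose one \(q\) for the whole bank.

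If we use only the substitutions with \(1\le k\le\kappa\), two vertices remain, and we find that
\begin{align}
  \partial_{a_1}\cdots\partial_{a_\kappa}f_0(x)=\partial_{a_1}\cdots\partial_{a_\kappa}f(x+h_0)
\end{align}
is likely. The left-hand side is likely to equal \(\partial_{a_1}\cdots\partial_{a_\kappa}q\), which does not depend on the base point. Thus, \(\partial_{a_1}\cdots\partial_{a_\kappa}(f+q)(x+h_0)=0\) is likely. By \emph{Lemma \ref{lem:LDT}}, the query relay is likely to transmit \(q(v)+q'(v)\), where \(v\) is its received signal and \(q'\) has degree less than \(\kappa\).

Now add the transmissions of the two or four relays of a query. For \(\kappa=1\), we obtain Statement 1, with \(\gamma\) the linear part of \(q\). For \(\kappa=2\), we obtain Statement 2 with \(A(x,x'):=\partial_x\partial_{x'}q\).
\qed\end{proof}

The next lemma is the central step. It turns tests that are passed approximately, at a single time, into a space of functionals that is exactly closed under two shift operations.

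\begin{Lemma}\label{lem:closure}
Let \(i\) be sound. There exist a space \(\U_i\) of linear functionals on \(\FF^n\), an element \(\ell_i\in\U_i\) and maps \(\Lambda_1,\Lambda_2:\U_i\to\U_i\) that satisfy the following:
\begin{enumerate}
\item We have \(\bL[y]_i\simeq\ell_i(y)\) for every query \(y\) to \(\bL\).
\item We have \(w(y')\simeq(\Lambda_\xi w)(y)\) for all \(w\in\U_i\) and every \(\xi\)-pair \((y,y')\).
\item The functional \(\ell_i\) is zero or a coordinate functional. The same holds for \(\Lambda_\xi\pr_j\) whenever \(\pr_j\in\U_i\).
\end{enumerate}
\end{Lemma}\begin{proof}
By (T1), \emph{Lemma \ref{lem:bank}} applies to \(\bL\) and \(\bA\) at time \(i\). It yields \(\ell_i\) as in Statement 1, and a form \(A\). Define
\begin{align}
  B(x,x'):=A(x,x')+\ell_i(x)\ell_i(x'),\qquad\U_i:=\{B(\,\cdot\,,a):a\in\FF^n\}.
\end{align}
If all functionals in \(\U_i\) vanish at \(x\), then \(\ell_i(x)=B(x,x)=0\). Since \(\U_i\) is a linear space, this proves \(\ell_i\in\U_i\).

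Let \((y,y')\) be a \(\xi\)-pair, and regard \(r^\xi\) as a function of \(r\). By (T3) and \emph{Lemma \ref{lem:bank}}, it is likely that
\begin{align}\label{eq:adjoint}
  B(y',r)+B\big(y,r^\xi(r)\big)=F+\Psi(r),
\end{align}
where \(\Psi\) is a function of \(r\) alone and \(F\) is an affine function of \(y\), \(y'\) and two masks. The triple \((y,y',F)\) is independent of \(r\). Given \(w=B(\,\cdot\,,a)\), equation \eqref{eq:adjoint} thus remains likely when \(r\) is replaced by \(r+a\). Adding the two equations shows that
\begin{align}
  w(y')+w_r(y)=\Psi(r)+\Psi(r+a)
\end{align}
is likely, where \(w_r:=B\big(\,\cdot\,,r^\xi(r)+r^\xi(r+a)\big)\in\U_i\) does not depend on the pair. By Markov's inequality, \(w(y')\simeq w_r(y)\) holds for more than half of all fixed values of \(r\).

Apply this to the pair \((t,t^\xi)\). By \eqref{eq:unique}, all these values of \(r\) yield the same functional \(w_r\), which we call \(\Lambda_\xi w\). For any other \(\xi\)-pair, some value of \(r\) works both for that pair and for \((t,t^\xi)\). This proves Statement 2.

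For Statement 3, suppose that a linear functional \(\varphi=\sum_k\varphi_k\pr_k\) and random bits \(U,V\) satisfy \(U\simeq\varphi(t)\), \(V\simeq\varphi(s)\) and \(UV\simeq\varphi(ts)\). For suitable constants, the polynomial
\begin{align}
  (\varphi(t)+c_1)(\varphi(s)+c_2)+\varphi(ts)+c_3
\end{align}
in \((t,s)\) then vanishes with probability greater than \(3/4\). Its degree is at most two, so it is zero. The coefficient of \(t_ks_l\) gives \(\varphi_k\varphi_l=0\) for \(k\ne l\). Hence, \(\varphi\) is zero or a coordinate functional. This argument applies to \(\ell_i\) by (T2), and to \(\Lambda_\xi\pr_j\) by (P1), with \(U=t^\xi_j\) and \(V=s^\xi_j\).
\qed\end{proof}

We call a time \(j\) \emph{visible} if \(\pr_j\in\U_i\) for some sound \(i\). In this case, (P5) and \emph{Lemma \ref{lem:closure}} show that \emph{Lemma \ref{lem:bank}} applies to \(\bG\) at time \(j\). We obtain a linear functional \(\gamma_j\) with
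\begin{align}\label{eq:gamma}
  \bG[y]_j\simeq\gamma_j(y)\quad\text{for every query \(y\) to \(\bG\)}.
\end{align}
It is unique by \eqref{eq:unique}. We call \(j\) \emph{live} if it is visible and \(\gamma_j\ne0\).

\begin{Lemma}\label{lem:step}
To every \(\xi\in\{1,2\}\) and every live time \(j\) with \(\tau_j\notin\Gamma_\xi\), one can assign a live time \(\alpha_\xi j<j\) such that the following holds:
\begin{enumerate}
\item We have \((\tau_j,\tau_{\alpha_\xi j})\in\Rel_\xi\).
\item The functional \(\gamma_j\) is determined by \(\xi\) and \(\gamma_{\alpha_\xi j}\).
\item If \(\tau_j\notin\Gamma_1\cup\Gamma_2\), then \(\alpha_1\alpha_2j\) and \(\alpha_2\alpha_1j\) are defined and equal.
\end{enumerate}
\end{Lemma}\begin{proof}
Choose a sound \(i\) with \(\pr_j\in\U_i\). By (P4) and \eqref{eq:gamma}, we have
\begin{align}
  \gamma_j(t)\simeq(\Lambda_\xi\pr_j)\big(\bG[\hat t^\xi]\big).
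\end{align}
The left-hand side is a fair bit, so \(\Lambda_\xi\pr_j\ne0\). Hence, \(\Lambda_\xi\pr_j=\pr_{j'}\) for a visible time \(j'\), and
\begin{align}
  \gamma_j(t)\simeq\gamma_{j'}(\hat t^\xi).
\end{align}
This shows that \(j'\) is live. By \eqref{eq:unique}, it also shows that \(\xi\) and \(\gamma_{j'}\) determine \(\gamma_j\).

From (P1), we obtain \(t^\xi_j\simeq t_{j'}\). Thus, \(j'\) does not depend on the choice of \(i\), and we set \(\alpha_\xi j:=j'\). By causality, \(t^\xi_j\) is independent of \((t_j,\dots,t_n)\), which forces \(j'<j\).

For \(a:=\tau_{j'}\), the pair (P3) gives \(\ind{\tau^\xi_j=a}\,t^\xi_j\simeq t_{j'}\). Therefore, \(\tau^\xi_j=\tau_{j'}\), and Statement 1 follows from \eqref{eq:planner}.

In Statement 3, both compositions are defined by Statement 1 and \emph{Lemma \ref{lem:tiles}} (Statement 2). By (P2) and (P1), we have
\begin{align}
  t_{\alpha_2\alpha_1j}\simeq t^2_{\alpha_1j}\simeq t^{12}_j\simeq t^1_{\alpha_2j}\simeq t_{\alpha_1\alpha_2j},
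\end{align}
and \eqref{eq:unique} completes the proof.
\qed\end{proof}

We can now summarize everything that the converse needs to know about a module.

\begin{Lemma}\label{lem:structure}
There exist a set \(J\) of times and down-sets \(D_o\), \(o\in J\), that satisfy the following:
\begin{enumerate}
\item For all \(o\in J\), we have \(\Pr[z_o=1]\le2\eta\) and \(|D_o|\le n\).
\item We have \(|T|\ge\sum_{o\in J}\big(c(D_o)-b(D_o)\big)\).
\item For every sound \(i\), there is a linear functional \(g_i\) with \(O^k_i\simeq g_i(d^k)\) for \(1\le k\le33\). The functionals \(g_i\) take at most \(\sum_{o\in J}c(D_o)\) distinct non-zero values.
\end{enumerate}
\end{Lemma}\begin{proof}
For a live time \(j\), let \(p_\xi(j)\) be the number of times that \(\alpha_\xi\) can be applied to \(j\) in succession. This number is finite because \(\alpha_\xi j<j\), and it is zero exactly if \(\tau_j\in\Gamma_\xi\).

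We claim that \(p_1(\alpha_2j)=p_1(j)\) whenever \(\alpha_2j\) is defined. By \emph{Lemma \ref{lem:tiles}} (Statement 2), one side is zero if and only if the other is. Otherwise, induction on \(p_1(j)\) yields
\begin{align}
  p_1(\alpha_2j)=1+p_1(\alpha_2\alpha_1j)=1+p_1(\alpha_1j)=p_1(j).
\end{align}
The same holds with the directions exchanged. Thus, the \emph{position} \(p(j):=(p_1(j),p_2(j))\) satisfies \(p(\alpha_\xi j)=p(j)-\ee_\xi\).

For \(p\le p(j)\), set \(j_p:=\alpha_1^{p_1(j)-p_1}\alpha_2^{p_2(j)-p_2}j\). By \emph{Lemma \ref{lem:step}}, the order of the steps is irrelevant, and \(p\mapsto\tau_{j_p}\) is a tiling of the rectangle below \(p(j)\). Call \(j_{(0,0)}\) the \emph{root} of \(j\). The live time \(j_p\) has position \(p\) and the same root as \(j\). Let \(J\) be the set of all roots, and let \(D_o\) be the set of positions of the live times with root \(o\). Then \(D_o\) is a down-set with at most \(n\) elements.

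A root \(o\) is visible and satisfies \(\tau_o\in\Gamma_1\cap\Gamma_2\). By (P7), we obtain \(z_os_o\simeq0\). The bit \(z_os_o\) equals one with probability \(\Pr[z_o=1]/2\le1/2\), so its likely value is zero. This proves Statement 1.

Let \(p\in D_o\cap\K\) with \(b_{p_2}=0\), and let \(j\) be a live time with root \(o\) and position \(p\). By \emph{Lemma \ref{lem:tiles}}, we have \(\tau_j\in\Gt\). If \(j\notin T\), then (P6) would give \(\gamma_j(t)\simeq0\), which is impossible. Distinct pairs \((o,p)\) belong to distinct times, so Statement 2 follows.

Finally, let \(i\) be sound. If \(\ell_i=\pr_j\) with \(\tau_j\in\Gc\), then \(j\) is visible because \(\ell_i\in\U_i\), and we set \(g_i:=\gamma_j\). In all other cases, we set \(g_i:=0\). By \eqref{eq:out}, \emph{Lemma \ref{lem:closure}} and \eqref{eq:gamma}, we have \(O^k_i\simeq g_i(d^k)\). If \(g_i\ne0\), then \(j\) is live, and \(p(j)\in\K\) by \emph{Lemma \ref{lem:tiles}}. By \emph{Lemma \ref{lem:step}} (Statement 2), the root and the position of \(j\) determine \(\gamma_j\). This proves Statement 3.
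\qed\end{proof}

\section{Achievability and Converse at Every Blocklength}\label{sec:rate}

We now fix the constants. Denote the binary entropy function by \(H_{\mathrm b}\). Choose \(\delta>0\) so small that the results of \emph{Section \ref{sec:rigid}} hold with
\begin{align}\label{eq:delta}
  2\eta\le\eps_0,\qquad\eta+3\delta\le\tfrac12,\qquad33\,H_{\mathrm b}(\eta+3\delta)\le1,
\end{align}
and set
\begin{align}\label{eq:RL}
  R:=\left\lceil\frac{\ln(1/\eps_0)}{2\delta^2}\right\rceil,\qquad L:=32+\left\lceil\frac{33}{\delta}\right\rceil.
\end{align}
These numbers depend on \(\eps_0\) only. In the next two lemmas, we abbreviate \(\beta:=\beta_{\lceil\sqrt n\rceil}\).

\begin{Lemma}\label{lem:ach}
We have \(\log_2M_n(\Net_b,\eps_0)\ge(L+\beta)n-o(n)\).
\end{Lemma}\begin{proof}
Set \(m:=\lfloor\sqrt{n/8}\rfloor\), \(D:=\{0,\dots,m-1\}^2\) and \(D':=\{0,\dots,2m-1\}^2\). The number \(c:=c(D)=\sum_{k<m}\lfloor k/2\rfloor\) satisfies \(32c<n\) and \(32c=n-O(\sqrt n)\).

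\emph{The schedule.} Assign the first \(m^2\) times to the points \(p\in D\) in decreasing lexicographic order, and call them \(\pi(p)\). Assign the next \(4m^2\) times to the points \(p\in D'\) in increasing lexicographic order, and call them \(\sigma(p)\). The claim times are the last \(c\) times, one time \(i(p)\) for each \(p\in D\cap\K\). The three groups are disjoint.

Let \(\lambda\) be a tiling of \(\NN_0^2\). The planner transmits \(\tau_{\sigma(p)}=\lambda(p)\) and, if \(p_\xi>0\), \(\tau^\xi_{\sigma(p)}=\lambda(p-\ee_\xi)\). All its other tiles are \(\lambda(0,0)\). The toll times are the times \(\sigma(p)\) with \(p\in D\) and \(\lambda(p)\in\Gt\). Thus, \(|T|=c-b(D)\).

\emph{The modules.} Define linear maps on \(\FF^n\) by
\begin{align}
  (S_\xi x)_{\sigma(p)}&:=x_{\sigma(p-\ee_\xi)}&&\text{for }p\in D',\ p_\xi>0,\\
  (\hat S_\xi x)_{\pi(p)}&:=x_{\pi(p+\ee_\xi)}&&\text{for }p,\,p+\ee_\xi\in D,\\
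  (Gx)_{\sigma(p)}&:=x_{\pi(p)}&&\text{for }p\in D,
\end{align}
all other components being zero. Each of these maps is strictly causal. In every module, the relays transmit
\begin{align}
  t^\xi=S_\xi t,\quad s^\xi=S_\xi s,\quad r^\xi=S_\xi r,\quad t^{12}=S_1S_2t,\quad\hat t^\xi=\hat S_\xi t.
\end{align}
All relays of \(\bG\) apply \(G\) to their received signal. At time \(i(p)\), a relay of \(\bL\) with received signal \(x\) transmits \(x_{\sigma(p)}\). A relay of \(\bA\) transmits \(\sum x_{\sigma(p')}x_{\sigma(p'')}\), where the sum runs over the unordered pairs of distinct points \(p',p''\in\NN_0^2\) with \(p'+p''=2p\). These points lie in \(D'\). At all other times, the relays of \(\bL\) and \(\bA\) transmit zero.

All defects vanish, so (T1) holds, and (T2) is immediate. Furthermore,
\begin{align}\label{eq:conv}
  \bB[y,\tilde y]_{i(p)}=\sum_{p'+p''=2p}y_{\sigma(p')}\,\tilde y_{\sigma(p'')},
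\end{align}
where the sum now runs over all ordered pairs. Applying \(S_\xi\) to either argument of \eqref{eq:conv} gives the same sum over \(p'+p''=2p-\ee_\xi\). Hence, (T3) holds for every \(\xi\)-pair \((y,y')\) such that \(y'\) and \(S_\xi y\) agree on \(\sigma(D')\).

This agreement is immediate for (P1)--(P3), (P5) and (P6). For (P4), both \(S_\xi G\hat S_\xi t\) and \(\ind{\tau\notin\Gamma_\xi}\,Gt\) have the component \(t_{\pi(p)}\) at \(\sigma(p)\) if \(p\in D\) and \(p_\xi>0\), and zero otherwise. For (P7), it fails only if \(z_{\sigma(0,0)}=s_{\sigma(0,0)}=1\). Since each module has its own signal \(s\), we arrange for a common failure event as follows.

\emph{The failure event.} It remains to bound the probability that (P7) fails in some module. The signal \(s\) in (P7) belongs to the module, so the only bound common to all \(R\) modules is the event \(z_{\sigma(0,0)}=1\), which has probability \(2\eps_0\) under the normalization used so far. We therefore fix the law of \(z\) once and for all by
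\begin{align}\label{eq:zlaw}
  \Pr[z_j=1]=\eps_0,
\end{align}
in place of the value \(2\eps_0\) given in \emph{Section \ref{sec:network}}, and we strengthen the first condition in \eqref{eq:delta} to \(4\eta\le\eps_0\). From here on, \(\Net_b\), \(\delta\), \(R\) and \(L\) refer to these choices, including in the statement of the present lemma. \emph{Section \ref{sec:rigid}} is unaffected, as it holds for every law of \(z\). With probability at least \(1-\eps_0\), we have \(z_{\sigma(0,0)}=0\). In that case, all claims are approved and \(O^k_{i(p)}=d^k_{\pi(p)}\).

\emph{The rate.} The source places \(Ln-32|T|-33c\) message bits in the positions of \(X_1,\dots,X_n\) that are not overwritten, and \(33c\) bits in the positions \(d^k_{\pi(p)}\) with \(p\in D\cap\K\). It also sends \(32c\) bits to the helper, starting at time one, and the helper forwards \(32\) of them at each claim time. This is causal: the \(k\)th claim time is \(n-c+k\), and \(32k\le n-c+k-1\) holds for \(k\le c\). In total, we obtain
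\begin{align}
  Ln-32|T|+32c=Ln+32\,b(D)=(L+\beta)n+o(n)
\end{align}
bits, by \emph{Lemma \ref{lem:down}}. Every message is recovered whenever \(z_{\sigma(0,0)}=0\).
\qed\end{proof}

\begin{Lemma}\label{lem:conv}
We have \(\log_2M_n(\Net_b,1-\eps_0)\le(L+\beta)n+o(n)\). For \(\eps<\eps_0/2\), we have \(\log_2M_n(\Net_b,\eps)\le Ln+\log_2(1/\eps_0)\).
\end{Lemma}\begin{proof}
Consider a code with \(M\) messages. Let \(P\) be the joint law of the message and all random bits of the channel, and let \(E\) be the event of correct decoding. In both cases of the lemma, \(P(E)\ge\eps_0\). Write \(P_E:=P(\,\cdot\mid E)\). All entropies below refer to \(P_E\). Each message has \(P_E\)-probability at most \(1/(\eps_0M)\), and on \(E\), the message is a function of the received words \((Y,Y')\). Hence,
\begin{align}\label{eq:start}
  \log_2M\le H(Y)+H(Y')+\log_2(1/\eps_0).
\end{align}

\emph{Selecting a module.} Let \(\Omega_\rho\) be the collection of fresh signals of module \(\rho\). Under \(P\), the variables \(\Theta,\Omega_1,\dots,\Omega_R\) are independent. Let \(Q_\rho\) be the product of the \(P_E\)-law of \(\Theta\) and the \(P\)-law of \(\Omega_\rho\). Relative entropy obeys the chain rule and is superadditive with respect to a product reference measure. In natural units, we therefore have
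\begin{align}
  \sum_{\rho=1}^R\mathrm{KL}\big(P_E^{\Theta,\Omega_\rho}\,\big\|\,Q_\rho\big)\le\mathrm{KL}(P_E\,\|\,P)\le\ln(1/\eps_0).
\end{align}
By Pinsker's inequality and \eqref{eq:RL}, there is a module \(\rho\) for which \(P_E^{\Theta,\Omega_\rho}\) and \(Q:=Q_\rho\) have total variation distance at most \(\delta\). All signals of this module are functions of \((\Theta,\Omega_\rho)\). We apply \emph{Lemma \ref{lem:structure}} to this module under the law \(Q\), and set \(c:=\sum_{o\in J}c(D_o)\).

\emph{Counting the roots.} The law of \(z\) is the same under \(Q\) and \(P_E\). Thus, \(P_E(z_o=1)\le2\eta\le\eps_0/2\) for all \(o\in J\). By \eqref{eq:zlaw} and the Cauchy--Schwarz inequality,
\begin{align}
  P(E)\,|J|\,\frac{\eps_0}2\le\mathbb E_P\Big[\ind{E}\sum_{o\in J}(\eps_0-z_o)\Big]\le\sqrt{P(E)\,\eps_0\,|J|}.
\end{align}
Consequently, \(|J|\le4/\eps_0^2\). Moreover, any \(o\in J\) yields
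\begin{align}\label{eq:noroot}
  1-P(E)\ge P(z_o=1)-P_E(z_o=1)\ge\eps_0/2.
\end{align}

\emph{Bounding the entropies.} Call a claim time \emph{good} if it is approved with \(P_E\)-probability at least \(1-\delta\). Good times are sound under \(Q\). Call a good time \(i\) \emph{productive} if \(g_i\ne0\) and \(g_i\ne g_{i'}\) for all good \(i'<i\). By \emph{Lemma \ref{lem:structure}}, the number \(N\) of productive times is at most \(c\).

Set \(L_i:=L-32\) for \(i\in T\), and \(L_i:=L\) otherwise. The word \(Y_i\) takes at most \(2^{L_i}\) values. We show that every claim time \(i\) that is not productive satisfies
\begin{align}\label{eq:loss}
  H(Y_i\mid Y_1,\dots,Y_{i-1})\le L_i-32.
\end{align}
If \(i\) is not good, then \(P_E(Y_i=0)>\delta\). Hence, \(H(Y_i)\le1+(1-\delta)L_i\le L_i-32\) by \eqref{eq:RL}.

If \(i\) is good but not productive, then under \(Q\), either \(O^k_i\simeq0\) for all \(k\), or \(O^k_i\simeq O^k_{i'}\) for all \(k\) and some good \(i'<i\). Passing from \(Q\) to \(P_E\) changes probabilities by at most \(\delta\), and each of the times \(i\) and \(i'\) fails to be approved with \(P_E\)-probability at most \(\delta\). Each of the last \(33\) bits of \(Y_i\) can therefore be predicted from \(Y_1,\dots,Y_{i-1}\) with error probability at most \(\eta+3\delta\). By \eqref{eq:delta}, these bits together have conditional entropy at most one, which proves \eqref{eq:loss}.

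The sequence \(Y'\) is a function of the \(n\) bits received by the helper, and it vanishes outside \(I\). Thus,
\begin{align}
  H(Y')\le\min\{n,32|I|\}\le\min\{n,32N\}+32(|I|-N).
\end{align}
Together with \eqref{eq:loss} and \(N\le c\), this gives
\begin{align}\label{eq:total}
  H(Y)+H(Y')\le Ln-32|T|+\min\{n,32c\}.
\end{align}

By \emph{Lemmas \ref{lem:structure}} and \emph{\ref{lem:down}}, we have \(|T|\ge(1-\beta)c-|J|\theta_n\). Since \(0\le\beta\le1\), the right-hand side of \eqref{eq:total} is at most
\begin{align}
  Ln+\beta\min\{n,32c\}+32|J|\theta_n\le(L+\beta)n+128\,\theta_n/\eps_0^2.
\end{align}
The first assertion now follows from \eqref{eq:start}. If the error probability is below \(\eps_0/2\), then \eqref{eq:noroot} forces \(J=\emptyset\) and hence \(c=0\). The second assertion then follows from \eqref{eq:start} and \eqref{eq:total}.
\qed\end{proof}

\begin{Theorem}\label{thm:rate}
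For every rational \(\eps_0\in(0,1/2)\), there exist an integer \(L\) and an algorithm that transforms a machine for an admissible sequence \(b\) into a rational network \(\Net_b\) with \(C(\Net_b)=L\) and
\begin{align}\label{eq:profile}
  \frac1n\log_2M_n(\Net_b,\eps)=L+\beta_{\lceil\sqrt n\rceil}+o(1)
\end{align}
as \(n\to\infty\), uniformly in \(\eps\in[\eps_0,1-\eps_0]\).
\end{Theorem}\begin{proof}
Once the integers \(L\) and \(R\) are fixed, the construction of \(\Net_b\) is effective. As \(M_n(\Net_b,\eps)\) is non-decreasing in \(\eps\), equation \eqref{eq:profile} follows from \emph{Lemmas \ref{lem:ach}} and \emph{\ref{lem:conv}}. A code with \(I=T=\emptyset\) transmits \(Ln\) bits without error. By \emph{Lemma \ref{lem:conv}}, both \(\eps\)-capacities thus equal \(L\) for \(\eps<\eps_0/2\). Letting \(\eps\to0\) in \eqref{eq:basic} gives \(C(\Net_b)=L\).
\qed\end{proof}

\begin{Remark}
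The code of \emph{Lemma \ref{lem:ach}} has error probability at most \(\eps_0\) for each individual message. Hence, \eqref{eq:profile} also holds under the maximal error criterion.
\end{Remark}

\section{\(\eps\)-Capacities in the Arithmetical Hierarchy of Real Numbers}\label{sec:main}

We arrive at the main result. It is the second-level counterpart of the description of Fekete limits in \cite{BBD}, with finite networks in place of abstract sequences.

\begin{Theorem}\label{thm:main}
For every rational \(\eps_0\in(0,1/2)\), there exists an integer \(L\) such that for all real numbers \(0\le\lx\le\ux\le1\), the following statements are equivalent:
\begin{enumerate}
\item We have \(\lx\in\Sigma_2\) and \(\ux\in\Pi_2\).
\item There exists a rational network \(\Net\) with \(C(\Net)=L\) such that
\begin{align}\label{eq:main}
  \Cp_\eps(\Net)=L+\lx\quad\text{and}\quad\Co_\eps(\Net)=L+\ux
\end{align}
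hold for all \(\eps\in[\eps_0,1-\eps_0]\).
\item There exist a rational network \(\Net\) and a rational \(\eps\in(0,1)\) that satisfy \eqref{eq:main}.
\end{enumerate}
\end{Theorem}\begin{proof}
Take \(L\) from \emph{Theorem \ref{thm:rate}}. Statement 2 implies Statement 3, which implies Statement 1 by \emph{Lemma \ref{lem:basic}}.

Assume Statement 1. We first find a single computable sequence \((a_k)_{k\in\NN}\) of rational numbers with limit inferior \(\lx\) and limit superior \(\ux\). If \(\lx=\ux\), this number lies in \(\Delta_2\), and \emph{Lemma \ref{lem:ZW}} provides the sequence. Otherwise, the same lemma provides computable sequences with \(\liminf_ka'_k=\lx\) and \(\limsup_ka''_k=\ux\). Choose a rational \(q\in(\lx,\ux)\) and interleave the sequences \(\min\{a'_k,q\}\) and \(\max\{a''_k,q\}\). In either case, we may truncate the terms to \([0,1]\).

By \emph{Lemma \ref{lem:seq}}, there is an admissible sequence \(b\) with \(\liminf_\nu\beta_\nu=\lx\) and \(\limsup_\nu\beta_\nu=\ux\). Since \(\lceil\sqrt n\rceil\) runs through all positive integers, \eqref{eq:profile} shows that \(\Net_b\) satisfies Statement 2.
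\qed\end{proof}

\begin{Remark}\label{rem:offset}
The offset cannot be dropped. By \eqref{eq:basic}, every network satisfies \((1-\eps)\Co_\eps\le\Cp_\eps\). The pair \((\lx,\ux)=(0,1)\) therefore requires \(L\ge(1-\eps_0)/\eps_0\). The same inequality shows that no single network keeps a fixed gap between the two capacities as \(\eps\to0\).
\end{Remark}

\begin{Corollary}\label{cor:examples}
For every rational \(\eps_0\in(0,1/2)\) and each of the following properties, there exists a rational network of integer capacity that has this property for all \(\eps\in[\eps_0,1-\eps_0]\):
\begin{enumerate}
\item The optimistic \(\eps\)-capacity exceeds the pessimistic one by exactly one bit.
\item Neither of the two \(\eps\)-capacities has a multi-letter formula.
\item The two \(\eps\)-capacities coincide, and their value is the infimum of a computable sequence but not the supremum of any computable sequence.
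\end{enumerate}
\end{Corollary}\begin{proof}
Apply \emph{Theorem \ref{thm:main}}. For Property 1, take \((\lx,\ux)=(0,1)\). For the other two, note that all classes in \emph{Lemma \ref{lem:ZW}} are invariant under rational translations. For Property 2, take \(\lx\in[0,1/2]\) in \(\Sigma_2\setminus\Pi_2\), and \(\ux:=1-\lx\in\Pi_2\setminus\Sigma_2\). For Property 3, take \(\lx=\ux\in[0,1]\) in \(\Pi_1\setminus\Sigma_1\).
\qed\end{proof}

\begin{Remark}
Property 3 reverses the situation found in \cite{BBD}. A Fekete limit of a computable superadditive sequence can always be approached by computable lower bounds, whereas matching upper bounds may not exist. Here, the upper bounds exist and the lower bounds do not. Thus, even a well-defined \(\eps\)-capacity need not be obtainable from any computable superadditive sequence.
\end{Remark}

Finally, we locate the problem of whether the two capacities agree in the Kleene--Mostowski hierarchy.

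\begin{Corollary}\label{cor:pi3}
For every rational \(\eps\in(0,1)\), the set of rational networks with \(\Cp_\eps(\Net)=\Co_\eps(\Net)\) is \(\Pi^0_3\)-complete under many-one reductions.
\end{Corollary}\begin{proof}
Equality means that the rational sequence from the proof of \emph{Lemma \ref{lem:basic}}, which is computable from \(\Net\), is a Cauchy sequence. This is a \(\Pi^0_3\) condition.

Conversely, let \(S\subseteq\NN\) be a \(\Pi^0_3\) set. Finiteness of recursively enumerable sets is \(\Sigma^0_2\)-complete \cite{So87}. Hence, there is a recursive predicate \(\Phi\) such that \(e\in S\) if and only if \(\{m:\Phi(e,k,m)\}\) is finite for every \(k\). Using a recursive bijection \(\langle\cdot,\cdot\rangle:\NN^2\to\NN\), set \(a_{\langle k,m\rangle}:=2^{-k}\) if \(\Phi(e,k,m)\) holds, and \(a_{\langle k,m\rangle}:=0\) otherwise. The limit inferior of this sequence is zero, and its limit superior is zero exactly if \(e\in S\). Fix a rational \(\eps_0\) with \(0<\eps_0<\min\{\eps,1-\eps\}\). Then \emph{Lemma \ref{lem:seq}} and \emph{Theorem \ref{thm:rate}} compute from \(e\) a network whose \(\eps\)-capacities agree exactly if \(e\in S\).
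\qed\end{proof}

\section{Summary and Discussion}\label{sec:disc}

We have characterized the pairs of pessimistic and optimistic \(\eps\)-capacities that rational networks attain in a suitable interval \([L,L+1]\) at rational \(\eps\). They are exactly the ordered pairs from \(\Sigma_2\times\Pi_2\). All networks in our construction have the integer capacity \(L\), so their arithmetical complexity is caused entirely by the passage from vanishing to fixed error probability. That passage removes superadditivity, and with it both the existence of the limit and the membership in \(\Sigma_1\).

For Cai's problem, \emph{Corollary \ref{cor:examples}} shows that finite alphabets, stationarity and the absence of memory do not force the two capacities to agree at a fixed error probability. This holds for the transmission of a single message over a known network. By \emph{Corollary \ref{cor:pi3}}, there is no general criterion for their equality that is arithmetically simpler than the definition. For Ahlswede's question, the obstacle is more basic than a slow or unknown speed of convergence: at a fixed error probability, there may be no multi-letter formula at all. Descriptions with nested limits, such as \eqref{eq:caps}, remain possible and cannot be simplified in general.

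Our networks have many relays and large alphabets, and the proof relies on the separation of the relays. We do not know whether the phenomenon occurs with a single relay, or whether one fixed set of nodes and alphabets suffices for all pairs. It would also be interesting to know whether the constant \(L\) can be chosen of the order \(1/\eps_0\) permitted by \emph{Remark \ref{rem:offset}}.

\end{document}
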